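\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Marginal Probabilities of Even Clock Models in a Positive Field:\\
Polynomial-Time Estimation at Every Temperature}
\author{Claude}
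\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the ferromagnetic $q$-state clock model in a positive external field, for any even $q$. We prove that, on every graph of bounded degree and at every fixed temperature, the Gibbs sampler converges in polynomial time from a warm start. The field may be an arbitrarily small constant. Simulated annealing therefore estimates all marginal probabilities of the primal and the dual normal factor graph in polynomial time, and gives a fully polynomial randomized approximation scheme for the partition function. Such a scheme was known for $q=2$ and $q=4$, where the model reduces to the Ising model. The proof uses the nonnegativity of the dual factors to bound the operator norm of a covariance matrix. We turn this bound into a convergence rate without requiring it to survive conditioning. We also obtain exponential decay of correlations on vertex-transitive graphs, and extend the method to quantized thin-membrane models.
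\end{abstract}

\section{Introduction}

Exact marginalization in a large graphical model with cycles is usually out of reach, and one has to settle for estimates. \citet{Mo22} showed that these can be produced in either of two domains. The marginals of a normal factor graph (NFG) and those of its dual \citep{Fo01,AM11} determine each other through a local mapping. The discrete examples in that work are the Ising, Potts, and clock models. Only for the first does the mapping come with a guarantee on the running time, which is supplied by the subgraphs-world process of \citet{JS93}. The dual factors of ferromagnetic Potts and clock models are nonnegative as well. It is thus natural to ask whether duality yields a guarantee, at all temperatures and in a weak positive field, for a model that does not reduce to the Ising model.

For the Potts model the evidence is negative. With three or more states and no field, approximating its partition function is \#BIS-hard, even on graphs of bounded degree \citep{GJ12,GSVY16}. The known algorithms restrict the temperature or the graph; recent examples are \citet{BGPZ26} and \citet{Na26}. For the Ising model, on the other hand, there are now deterministic algorithms \citep{LSS19} and very fast samplers \citep{CZ23,FGZ26}.

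The clock model contains both behaviors. It is the Ising model for $q=2$, the Potts model for $q=3$, and a pair of independent Ising models for $q=4$. For $q\ge5$ we know of no earlier polynomial-time algorithm that covers all temperatures in a weak field, even on the cubic lattice. There are obstacles to both standard approaches. Polynomial interpolation needs a zero-free region. \citet{Du79} found one for continuous rotators, but the Lee--Yang property fails for $q=6$. Spectral independence \citep{ALO20} needs covariance bounds under all conditionings, and implies rapid mixing from every start, which is false at low temperatures. Remark~\ref{rem:obstacles} explains both points.

In this paper, we give a polynomial-time algorithm for every even $q$, every fixed temperature, every fixed positive field, and every graph of bounded degree. The algorithm is ordinary simulated annealing in the primal domain, and duality enters through its analysis. The proof has three steps.
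\begin{itemize}
\item A second-order version of the local mapping shows that the covariance matrix of the spin components perpendicular to the field has bounded operator norm.
\item Such a bound need not make the clusters of these components small. We show that it forces them to have logarithmic treedepth. This allows the Gibbs sampler to reflect a whole configuration in the axis of the field at polynomial cost.
\item For even $q$, the model can be folded into a monotone system in which the perpendicular magnetization controls every other observable. This magnetization changes sign under the reflection, so it relaxes quickly, and hence so does everything else.
\end{itemize}

Several ingredients come from earlier work. Covariance identities between dual models appear in \citet{EL23} and, for Gaussian NFGs, in \citet{KM26}. The embedded Ising variables are those of \citet{Wo89}, and their monotonicity for rotators goes back to \citet{Du76} and \citet{Ch98}. Our tail bound adapts the decision-tree inequality of \citet{OSSS05} and \citet{DRT19}, together with the random marking argument of \citet{Hu20}. A related extension of that inequality to diluted models is in \citet{GKP24}. Dominating general observables by a linear one is an idea of \citet{Le72}. The passage from a weak Poincar\'e inequality to annealing follows \citet{EEGP23} and \citet{HMRW24}, who obtain such inequalities from covariance bounds along a localization process. What is new here is the second step, and its use in the third to avoid localization altogether.

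Section~\ref{sec:model} describes the model and states the results. The mapping for covariances is derived in Section~\ref{sec:dual}, and the folding in Section~\ref{sec:fold}. Sections~\ref{sec:clusters} and~\ref{sec:reflect} treat the clusters and the reflection. Sections~\ref{sec:proof} and~\ref{sec:anneal} complete the proofs of the main theorems, and Section~\ref{sec:membrane} extends them to the thin-membrane prior. Two auxiliary lemmas are proved in Appendix~A.

\section{The Primal Model}
\label{sec:model}

Let $\G=(\VV,\EE)$ be a finite simple graph with $n$ vertices, and let $\calA=\ZZ/q\ZZ$ with $q\ge4$ even. For $\x\in\calA^{\VV}$ put $\theta_v=2\pi x_v/q$. The clock model is the probability mass function (PMF)
\begin{equation}
\label{eq:model}
\pi_{\mathrm p}(\x)=\frac1Z\exp\Big(\sum_{e=(k,\ell)\in\EE}J_e\cos(\theta_k-\theta_\ell)+\sum_{v\in\VV}H_v\cos\theta_v\Big).
\end{equation}
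The inverse temperature is absorbed into the couplings $J_e$ and the fields $H_v$. The endpoints of an edge $e$ are always called $k$ and $\ell$, and $\X$ denotes a sample from $\pi_{\mathrm p}$.

Fix $\Delta\ge1$ and $0<h\le B$. We call the model \emph{admissible} if
\begin{equation}
\label{eq:adm}
\deg(v)\le\Delta,\qquad 0\le J_e\le B,\qquad h\le H_v\le B
\end{equation}
for all $v$ and $e$. No other relation among $\Delta$, $h$, and $B$ is assumed. The constants $C\ge1$ and $c\in(0,1]$ depend only on $(q,\Delta,h,B)$ and may change from line to line. In an admissible model, given all the other variables, $X_v$ takes each value with probability at least
\begin{equation}
\label{eq:p0}
p_0=q^{-1}\mathrm e^{-2B(\Delta+1)}.
\end{equation}

\subsection{The Gibbs Sampler and the Main Results}

One step of the Gibbs sampler picks a uniform vertex and redraws its variable conditionally on the others. Let $P$ be the transition operator, and define
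\[
\DD(F)=\sum_{v\in\VV}\E\big[\Var(F\mid\X_{\VV\setminus v})\big]=n\E\big[F\cdot(F-PF)\big].
\]
Since $P$ is an average of orthogonal projections, its eigenvalues $\lambda$ lie in $[0,1]$. For an integer $T\ge1$ we have $\lambda^{2T}(1-\lambda)\le1/T$ and $1-\lambda^{2T}\le2T(1-\lambda)$. Hence, if $|F|\le1$,
\begin{equation}
\label{eq:spectral}
\DD(P^TF)\le\frac nT,\qquad \Var(F)\le\Var(P^TF)+\frac{2T}{n}\DD(F).
\end{equation}
These two bounds hold for the Gibbs sampler of any PMF in $n$ variables.

\begin{theorem}
\label{thm:main}
For every admissible clock model with even $q\ge4$ and every $F\colon\calA^{\VV}\to[-1,1]$,
\begin{equation}
\label{eq:main}
\Var(F)\le Cn^C\,\DD(F)^c.
\end{equation}
\end{theorem}

\begin{theorem}
\label{thm:alg}
The following hold for the same models and every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If the initial PMF is at most $K\pi_{\mathrm p}$ pointwise, then after $T$ steps the Gibbs sampler is within total variation distance $CKn^CT^{-c}$ of $\pi_{\mathrm p}$.
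\item[(b)] Simulated annealing produces a sample within total variation distance $\varepsilon$ of $\pi_{\mathrm p}$ in time $C(n/\varepsilon)^C$.
\item[(c)] In time $C(n/\varepsilon)^C$, and with probability at least $3/4$, one can estimate $Z$ within a factor $1\pm\varepsilon$, and all edge and vertex marginals of the primal and the dual NFG within $\pm\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:obstacles}
The warm start in (a) cannot be dropped. Already in the Ising model on an expander, at low temperature and in a weak field, the sampler needs exponential time to leave the state aligned against the field. Nor is the Lee--Yang theorem available. For $q=6$ and a single vertex, $Z=2\cosh H+4\cosh(H/2)$. This vanishes when $\cosh(H/2)=-(1+\sqrt3)/2$, and such an $H$ is not purely imaginary.
\end{remark}

\subsection{Standard Inequalities}

We use ``increasing'' in the weak sense and for the coordinatewise order. A positive function $W$ on a product of finite chains is \emph{log-supermodular} if $W(r\vee r')W(r\wedge r')\ge W(r)W(r')$. We rely on the following facts.
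\begin{itemize}
\item {\bf Griffiths--Ginibre} \citep{Gi70}. In an Ising model with nonnegative couplings and fields, products of spins have nonnegative means and nonnegative covariances. Their means therefore increase with all parameters, and the mean of a spin is at least the hyperbolic tangent of its own field. In~\eqref{eq:model} with nonnegative parameters, $\Cov(\cos\theta_u,\cos\theta_v)\ge0$.
\item {\bf FKG} \citep{FKG71}. Under a log-supermodular PMF, increasing functions have nonnegative covariance, and the conditional law of some coordinates is stochastically increasing in the remaining ones. Increasing functions of independent real variables also have nonnegative covariance.
\item {\bf Random-cluster comparison} \citep[Chapters 3 and 4]{Gr06}. Let $\mathrm{cl}(\omega)$ be the number of components of $(\VV,\omega)$, for $\omega\subseteq\EE$. The PMF proportional to $2^{\mathrm{cl}(\omega)}\prod_{e\in\omega}w_e$ increases stochastically when the weights $w_e\ge0$ are raised or when vertices are identified.
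\end{itemize}

\section{The Dual NFG and a Mapping for Covariances}
\label{sec:dual}

The factors of the dual NFG are the discrete Fourier transforms of the factors in~\eqref{eq:model}. We have $\mathrm e^{J\cos\theta}=\sum_{j\in\ZZ}I_j(J)\mathrm e^{\mathrm ij\theta}$, where the modified Bessel functions satisfy $I_j(J)=I_{-j}(J)\ge0$ for $J\ge0$. The dual factor of an edge is thus $q\sum_{j\equiv\tilde y_e}I_j(J_e)$, with congruence modulo $q$, and similarly for a vertex.

It is useful to keep the integers and not only their residues. Let $\pmb M$ be an oriented edge--vertex incidence matrix of $\G$. Define a PMF on $\ZZ^{\EE}\times\ZZ^{\VV}$ by
\begin{equation}
\label{eq:dual}
\pi_{\mathrm d}(\tilde\y,\tilde\x)\propto\one\{\tilde\x\equiv\pmb M^{\mathsf T}\tilde\y\}\prod_{e\in\EE}I_{\tilde y_e}(J_e)\prod_{v\in\VV}I_{\tilde x_v}(H_v).
\end{equation}
Its reduction modulo $q$ is the PMF of the dual NFG.

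\begin{proposition}
\label{prop:map}
On any graph, with $J_e\ge0$ and $H_v>0$,
\begin{equation}
\label{eq:map}
H_uH_v\E[\sin\theta_u\sin\theta_v]+\E_{\mathrm d}[\tilde X_u\tilde X_v]=\one\{u=v\}\,H_v\E[\cos\theta_v].
\end{equation}
Consequently, for all real numbers $b_v$,
\begin{equation}
\label{eq:ward}
\E\Big[\Big(\sum_vb_v\sin\theta_v\Big)^2\Big]\le\sum_v\frac{b_v^2}{H_v}.
\end{equation}
\end{proposition}

\begin{proof}
Let $Z(\alpha)$ be the partition function with each $H_v\cos\theta_v$ replaced by $H_v\cos(\theta_v-\alpha_v)$. Expanding every factor in its Fourier series and summing over $\x$ gives
\[
Z(\alpha)/Z=\E_{\mathrm d}\Big[\exp\Big(\mathrm i\sum_v\alpha_v\tilde X_v\Big)\Big].
\]
The Bessel coefficients decay faster than exponentially, so we may apply $\partial^2/\partial\alpha_u\partial\alpha_v$ at $\alpha=0$. This yields~\eqref{eq:map}. To get~\eqref{eq:ward}, multiply by $b_ub_v/(H_uH_v)$, sum over $u$ and $v$, and discard the dual term, which is the mean of a square.
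\end{proof}

\section{Folding the Model into Two Ising Layers}
\label{sec:fold}

For $a\in\{0,\pi/q\}$, write
\[
\sin(a-\theta_v)=r_v\sigma_v,\qquad\cos(a-\theta_v)=\rho_v\tau_v,
\]
where $r_v\ge0$, $\rho_v=\sqrt{1-r_v^2}$, and $\sigma_v,\tau_v\in\{-1,+1\}$. If a modulus is zero, its sign is an independent fair coin. The set of possible angles $a-\theta_v$ is invariant under negation. Since $q$ is even, it is also invariant under adding $\pi$. Every possible value of $r_v$ therefore occurs with all four pairs of signs. Moreover,
\begin{equation}
\label{eq:rot}
\cos\theta_v=\rho_v\tau_v\cos a+r_v\sigma_v\sin a,\qquad
\sin\theta_v=\rho_v\tau_v\sin a-r_v\sigma_v\cos a,
\end{equation}
and $\cos(\theta_k-\theta_\ell)=r_kr_\ell\sigma_k\sigma_\ell+\rho_k\rho_\ell\tau_k\tau_\ell$.

Given $r=(r_v)$, the vectors $\sigma$ and $\tau$ are thus independent ferromagnetic Ising models. The first has couplings $J_er_kr_\ell$ and fields $H_vr_v\sin a$. The second has couplings $J_e\rho_k\rho_\ell$ and fields $H_v\rho_v\cos a$. We write $Z_\sigma(r)$ and $Z_\tau(\rho)$ for their partition functions and $\langle\cdot\rangle$ for expectation given $r$. The PMF of $r$ is
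\begin{equation}
\label{eq:nu}
\nu(r)\propto W(r)Z_\sigma(r),\qquad W(r)=Z_\tau(\rho)\prod_v2^{-\one\{r_v\in\{0,1\}\}}.
\end{equation}

\begin{proposition}
\label{prop:fold}
Both $W$ and $\nu$ are log-supermodular. As functions of $r$, the mean $\langle\sigma_v\rangle$ is increasing, the mean $\langle\tau_v\rangle$ is decreasing, and both are nonnegative.
\end{proposition}

\begin{proof}
Treat $r$ as a nonnegative real vector, and put $A_u=\sigma_u(H_u\sin a+\sum_{z}J_{uz}r_z\sigma_z)$, with $J_{uz}=0$ for nonadjacent vertices. For $u\ne v$, Griffiths' inequalities give
\[
\frac{\partial^2\ln Z_\sigma}{\partial r_u\partial r_v}=J_{uv}\langle\sigma_u\sigma_v\rangle+\langle A_uA_v\rangle-\langle A_u\rangle\langle A_v\rangle\ge0.
\]
So $Z_\sigma$ is log-supermodular in $r$, and likewise $Z_\tau$ in $\rho$. Passing from $\rho$ to $r$ reverses the order in every coordinate, which preserves log-supermodularity. So does multiplication by single-site factors. The remaining claims follow directly from Griffiths' inequalities.
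\end{proof}

Combining the last two propositions bounds the susceptibility.

\begin{proposition}
\label{prop:susc}
On any graph, with $J_e\ge0$ and $H_v\ge h$,
\[
0\le\Cov(\cos\theta_u,\cos\theta_v)\le\E[\sin\theta_u\sin\theta_v],
\qquad\Var\Big(\sum_v\cos\theta_v\Big)\le\frac nh.
\]
\end{proposition}

\begin{proof}
Take $a=\pi/q$. Conditional independence, Proposition~\ref{prop:fold}, and FKG give
\[
\Cov(\rho_u\tau_u,r_v\sigma_v)=\Cov_\nu(\rho_u\langle\tau_u\rangle,r_v\langle\sigma_v\rangle)\le0.
\]
The symmetry $\x\mapsto-\x$ makes sines centered and uncorrelated with cosines. The left side therefore equals $\sin a\cos a\,\big(\Cov(\cos\theta_u,\cos\theta_v)-\E[\sin\theta_u\sin\theta_v]\big)$. This proves the upper bound, and the lower bound is Ginibre's. Now sum over $u,v$ and use~\eqref{eq:ward}.
\end{proof}

\begin{remark}
Proposition~\ref{prop:map} holds for every $q$, but Proposition~\ref{prop:susc} is false for $q=3$. On the complete graph, that model has phase coexistence in a small positive field \citep{GRW10}, and the variance is then of order $n^2$.
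\end{remark}

\section{Clusters of the Perpendicular Component}
\label{sec:clusters}

In this section and the next, the model is admissible and $a=0$. Thus $\sigma$ has no field, and $\x\mapsto-\x$ is the reversal of all the signs $\sigma_v$.

Given $(r,\sigma,\tau)$, open each edge with $\sigma_k=\sigma_\ell$ independently with probability $1-\mathrm e^{-2J_er_kr_\ell}$. Let $\omega$ be the set of open edges. Its components are called \emph{clusters}, and $u\leftrightarrow v$ means that $u$ and $v$ lie in the same cluster. Put $w_e=\mathrm e^{2J_er_kr_\ell}-1$ and $w(\omega)=\prod_{e\in\omega}w_e$. Then
\begin{equation}
\label{eq:joint}
\Prob(r,\sigma,\omega)\propto W(r)\Big(\prod_{e\in\EE}\mathrm e^{-J_er_kr_\ell}\Big)\,w(\omega)\,\one\{\sigma\text{ is constant on each cluster}\},
\end{equation}
and $\tau$ is independent of $(\sigma,\omega)$ given $r$. Given $\zeta=(r,\omega)$, the clusters carry independent fair signs. Both ends of an open edge have positive modulus, and the least positive modulus is $r_*=\sin(2\pi/q)$. Hence, for $u\ne v$,
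\begin{equation}
\label{eq:conn}
\E[\sin\theta_u\sin\theta_v]=\E[r_ur_v\one\{u\leftrightarrow v\}]\ge r_*^2\Prob(u\leftrightarrow v).
\end{equation}

An \emph{exploration} is a deterministic rule that queries vertices one by one. It chooses the next vertex, or stops, on the basis of what it has seen. A query of $z$ reveals $r_z$ and the states of the edges between $z$ and the vertices queried earlier. The following lemma is proved in Appendix~A.

\begin{lemma}
\label{lem:osss}
(a) Increasing functions of $\zeta$ have nonnegative covariance.

(b) Suppose that an exploration determines $g(\zeta)\in\{0,1\}$ and queries $z$ with probability $\delta_z$. Then, for every increasing $f$,
\[
\Cov(f,g)\le\frac1{p_0}\sum_{z\in\VV}\delta_z\Cov(f,\one\{r_z>0\}).
\]
\end{lemma}

\subsection{Varying the Field}

For $0\le t\le h/2$, a subscript $t$ refers to the model with fields $H_v-h/2+t$. The original model is the one with $t=h/2$. Lemma~\ref{lem:osss} holds for all these models with the same $p_0$. We claim that, for increasing $f(\zeta)$,
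\begin{equation}
\label{eq:deriv}
-\frac{d}{dt}\E_t[f]\ge c\sum_z\Cov_t(f,\one\{r_z>0\})\ge0.
\end{equation}
Indeed, the left side equals $\sum_z\Cov_t(f,-\cos\theta_z)=\sum_z\Cov_t(f,-m_z)$, where $m_z(r)=\rho_z\langle\tau_z\rangle$. By Proposition~\ref{prop:fold}, $m_z$ is decreasing. If $r_z=0$, then $m_z\ge\tanh(h/2)$, and raising $r_z$ to $r_*$ multiplies $m_z$ by at most $\cos(2\pi/q)$. So $-m_z-c\one\{r_z>0\}$ is increasing for $c=(1-\cos(2\pi/q))\tanh(h/2)$. Lemma~\ref{lem:osss}(a) now gives~\eqref{eq:deriv}.

Suppose that a set $\VV_u\ni u$ is given for each vertex $u$. We call $u$ an \emph{ancestor} of $v$ if an open path with all its vertices in $\VV_u$ joins $v$ to $u$. Every vertex is its own ancestor. The number $N_v$ of ancestors of $v$ is an increasing function of $\omega$.

\begin{proposition}
\label{prop:tail}
Let $\chi=1+2/(hr_*^2)$. If $\E_0[N_z]\le\chi$ for all $z$, then the original model satisfies
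\begin{equation}
\label{eq:tail}
\Prob(N_v\ge s)\le C\mathrm e^{-cs}\qquad\text{for all }v\in\VV\text{ and }s\ge0.
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:deriv}, $\E_t[N_z]\le\chi$ for all $t$. It suffices to treat integers $s\ge4\chi$. Let $f=\one\{N_v\ge s\}$. Mark each vertex with probability $1/s$, independently of everything else, and let $g$ indicate that $v$ has a marked ancestor.

For fixed marks, the following exploration determines $g$. For each marked $u$, query $u$. Then query all neighbors of every vertex that is found to be joined to $u$ by an open path in $\VV_u$. A vertex $z$ is queried only if $z$ or one of its neighbors has a marked ancestor. The average of $\delta_z$ over the marks is therefore at most $(\Delta+1)\chi/s$. The average of $\Cov_t(f,g)$ over the marks is
\[
\Cov_t\big(f,1-(1-1/s)^{N_v}\big)\ge\Big(1-\mathrm e^{-1}-\frac\chi s\Big)\E_t[f]\ge\frac13\E_t[f].
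\]
Averaging Lemma~\ref{lem:osss}(b) gives $\sum_z\Cov_t(f,\one\{r_z>0\})\ge cs\E_t[f]$. By~\eqref{eq:deriv}, it follows that $-\frac d{dt}\E_t[f]\ge cs\E_t[f]$. Integration over $0\le t\le h/2$ proves the claim.
\end{proof}

\begin{corollary}
In an admissible model with constant couplings and constant field on a vertex-transitive graph,
\[
0\le\Cov(\cos\theta_u,\cos\theta_v)\le\E[\sin\theta_u\sin\theta_v]\le C\mathrm e^{-c\,\mathrm{dist}(u,v)}.
\]
\end{corollary}

\begin{proof}
Take $\VV_u=\VV$, so that $N_v$ is the size of the cluster of $v$. By~\eqref{eq:ward} and~\eqref{eq:conn}, $\sum_v\E_0[N_v]\le n\chi$, and all terms of this sum are equal. Thus~\eqref{eq:tail} holds. Finally, $\E[\sin\theta_u\sin\theta_v]\le\Prob(u\leftrightarrow v)\le\Prob(N_v\ge\mathrm{dist}(u,v))$, and Proposition~\ref{prop:susc} gives the rest.
\end{proof}

This covers lattices of any dimension with periodic boundaries. For models with the Lee--Yang property, the analogous decay is classical; see \citet{FR17}.

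\subsection{An Ordering of the Vertices}

On a general graph,~\eqref{eq:ward} bounds the mean cluster size only on average over the vertices. It does so, however, inside every subset. For nonempty $U\subseteq\VV$, take $b_v=\one\{v\in U\}$ in~\eqref{eq:ward}. With~\eqref{eq:conn}, this gives
\[
\sum_{u,v\in U}\Prob_0(u\leftrightarrow v)\le\chi|U|.
\]
Hence some $v\in U$ satisfies $\sum_{u\in U}\Prob_0(u\leftrightarrow v)\le\chi$. Starting from $U=\VV$ and repeatedly removing such a vertex, we can label the vertices $1,\dots,n$ so that
\[
\sum_{u\ge v}\Prob_0(u\leftrightarrow v)\le\chi\qquad\text{for every }v.
\]
From now on, let $\VV_u=\{1,\dots,u\}$. Every ancestor $u$ of $v$ satisfies $u\ge v$ and $u\leftrightarrow v$. Therefore $\E_0[N_v]\le\chi$, and \emph{the tail bound~\eqref{eq:tail} holds on every graph}.

In the language of graph theory, $\max_vN_v$ is the depth of an elimination forest of $(\VV,\omega)$. The clusters thus have treedepth $O(\log n)$ with high probability. The labeling is used only in the analysis.

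\section{Reflecting a Configuration One Site at a Time}
\label{sec:reflect}

\begin{proposition}
\label{prop:reflect}
For every admissible model and every $F\colon\calA^{\VV}\to[-1,1]$,
\[
\E|F(\X)-F(-\X)|\le Cn\,\DD(F)^c.
\]
\end{proposition}

\begin{proof}
\emph{The path.} We pass from $\X$ to $-\X$ by reversing the signs $\sigma_v$ in an order that depends only on $\omega$. To process a set $U$ that is connected by open edges, first reverse the sign at its largest vertex $u$. Then process the open components of $U\setminus\{u\}$ one after another, in some fixed order. Apply this procedure to the clusters one after another. Let $\X^v$ be the configuration just before $\sigma_v$ is reversed.

Let $\nabla_vF(\x)$ be the absolute change in $F$ when $x_v$ is replaced by $-x_v$. For every integer $s\ge0$,
\begin{equation}
\label{eq:telescope}
\E|F(\X)-F(-\X)|\le\sum_v\Big(\E\big[\nabla_vF(\X^v)\one\{N_v\le s\}\big]+2\Prob(N_v>s)\Big).
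\end{equation}

Fix $v$, and let $\Lambda(\omega)$ be the set of open edges incident to an ancestor of $v$. This set is increasing in $\omega$ and has at most $\Delta N_v$ elements. Let $\Gamma$ be the set of open edges with exactly one reversed endpoint just before $\sigma_v$ is reversed. We claim that $\Gamma\subseteq\Lambda(\omega)$.

At that moment, the sets being processed form a chain $U_1\supset\dots\supset U_j$, with largest vertices $u_1,\dots,u_j=v$. Each $U_i$ is connected, contains $v$, and lies in $\{1,\dots,u_i\}$. So each $u_i$ is an ancestor of $v$. After deleting $u_1,\dots,u_{j-1}$, every remaining open component is either entirely reversed or untouched. This proves the claim.

\emph{The law of an intermediate configuration.} Keep $r$ and $\tau$ fixed, and send $(\sigma,\omega)$ to $(\sigma',\omega\setminus\Gamma,\Gamma)$, where $\sigma'$ is the current sign vector. This map is injective, because $\omega$ determines which signs have been reversed. The vector $\sigma'$ is constant on the clusters of $\omega\setminus\Gamma$. By~\eqref{eq:joint}, the probability of $(\sigma,\omega)$ is $w(\Gamma)$ times that of $(\sigma',\omega\setminus\Gamma)$. It follows that
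\begin{equation}
\label{eq:density}
\E\big[\nabla_vF(\X^v)\one\{N_v\le s\}\big]\le\E\big[\nabla_vF(\X)\,\Phi(r,\omega)\big],\qquad\Phi(r,\omega)=\sum_\Gamma w(\Gamma).
\end{equation}
The last sum runs over all $\Gamma\subseteq\EE\setminus\omega$ such that $|\Gamma|\le\Delta s$ and $\Gamma\subseteq\Lambda(\omega\cup\Gamma)$.

\emph{The second moment of $\Phi$.} Let $\Gamma$ and $\Gamma'$ both occur in this sum, and put $\bar\omega=\omega\cup\Gamma\cup\Gamma'$. Monotonicity of $\Lambda$ gives $\Gamma,\Gamma'\subseteq\Lambda(\bar\omega)$, and $(\bar\omega,\Gamma,\Gamma')$ determines $\omega$. Summing~\eqref{eq:joint} over $\sigma$ produces the factor $2^{\mathrm{cl}(\omega)}$. We also have
\[
w(\omega)w(\Gamma)w(\Gamma')=w(\bar\omega)w(\Gamma\cap\Gamma'),\qquad w_e\le\mathrm e^{2B},\qquad\mathrm{cl}(\omega)\le\mathrm{cl}(\bar\omega)+2\Delta s.
\]
Therefore
\[
\Prob(r,\omega)\,w(\Gamma)w(\Gamma')\le(4\mathrm e^{2B})^{\Delta s}\Prob(r,\bar\omega).
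\]
For $0<\lambda\le1$, a set with $m$ elements has at most $\lambda^{-\Delta s}(1+\lambda)^m$ subsets of size at most $\Delta s$. Summing first over $\Gamma,\Gamma'\subseteq\Lambda(\bar\omega)$ and then over $(r,\bar\omega)$, we obtain
\[
\E[\Phi^2]\le(4\mathrm e^{2B}\lambda^{-2})^{\Delta s}\E\big[\mathrm e^{2\lambda\Delta N_v}\big]\le C\mathrm e^{Cs}.
\]
The last step uses~\eqref{eq:tail}, with $\lambda$ a sufficiently small constant.

\emph{The choice of $s$.} A variance is half the mean squared difference of two independent copies. Together with~\eqref{eq:p0}, this gives $\E[(\nabla_vF)^2]\le2\DD(F)/p_0$. Apply the Cauchy--Schwarz inequality to~\eqref{eq:density} and substitute in~\eqref{eq:telescope}. Then
\[
\E|F(\X)-F(-\X)|\le Cn\Big(\mathrm e^{Cs}\sqrt{\DD(F)}+\mathrm e^{-cs}\Big).
\]
If $0<\DD(F)\le1$, take $s=\lfloor\ln(1/\DD(F))/(4C)\rfloor$. The other cases are trivial.
\end{proof}

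\section{From the Reflection to the Variance}
\label{sec:proof}

\subsection{Binary Models}

For the Ising model, the reflection already controls the entire variance.

\begin{proposition}
\label{prop:ising}
Consider an Ising model on $n$ vertices of degree at most $\Delta$, with couplings in $[0,B]$ and fields in $[h,B]$. If $|F|\le1$, then $\Var(F)\le Cn\,\DD(F)^c$.
\end{proposition}

\begin{proof}
Take the clock model with $q=4$ and with twice the given couplings and fields, and fold it with $a=\pi/4$. Then $r_v=\rho_v=1/\sqrt2$, so $\sigma$ and $\tau$ are independent copies of the given Ising model. The map $\x\mapsto-\x$ exchanges them. The value of $\DD$ at $F(\sigma)$ is the same in the clock model as in the Ising model. Proposition~\ref{prop:reflect} now gives
\[
\Var(F)=\tfrac12\E\big[(F(\sigma)-F(\tau))^2\big]\le\E|F(\sigma)-F(\tau)|\le Cn\,\DD(F)^c.\qedhere
\]
\end{proof}

\subsection{Non-binary Models}

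In a monotone system it suffices to control one strictly increasing function. We write $Q$ and $\DD_\nu$ for the analogues of $P$ and $\DD$ under a PMF $\nu$.

\begin{proposition}
\label{prop:monotone}
Let $\nu$ be a log-supermodular PMF on a product of $n$ finite chains. Let $S$ have mean zero and satisfy $|S|\le1$. Assume that
\begin{enumerate}
\item[(i)] raising any coordinate raises $S$ by at least $c/n$;
\item[(ii)] $|\E_\nu[gS]|\le Cn\,\DD_\nu(g)^c$ whenever $|g|\le1$.
\end{enumerate}
Then $\Var_\nu(f)\le Cn^3\,\DD_\nu(f)^c$ whenever $|f|\le1$, with new constants that depend only on those in (i) and (ii).
\end{proposition}

\begin{proof}
By (i), both $bS+f$ and $bS-f$ are increasing for $b=2n/c$. The single-site conditional laws of $\nu$ are stochastically increasing, so $Q$ preserves increasing functions. By FKG, $Q^T(bS+f)$ and $Q^T(bS-f)$ have nonnegative covariance. That is,
\[
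\Var_\nu(Q^Tf)\le b^2\Var_\nu(Q^TS)=b^2\E_\nu[(Q^{2T}S)\,S].
\]
Apply (ii) with $g=Q^{2T}S$, and then both parts of~\eqref{eq:spectral}. This gives
\[
\Var_\nu(f)\le Cn^3\Big(\frac nT\Big)^c+\frac{2T}n\DD_\nu(f).
\]
If $0<\DD_\nu(f)\le1$, take $T=\lceil n\,\DD_\nu(f)^{-1/2}\rceil$. The other cases are trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\DD(F)\le1$. Fold the model with $a=\pi/q$, and put $f(r)=\langle F\rangle$. We regard functions of $r$ also as functions of $\x$. We bound the two terms in
\begin{equation}
\label{eq:split}
\Var(F)=\E[(F-f)^2]+\Var_\nu(f).
\end{equation}

\emph{The signs.} Now every $r_v$, and every nonzero $\rho_v$, is at least $\sin(\pi/q)$. Given $r$, the variables $\sigma_v$ and those $\tau_v$ with $\rho_v>0$ form an Ising model on at most $2n$ vertices. Its degrees are at most $\Delta$, its couplings lie in $[0,B]$, and its fields lie in $[h',B]$, where $h'=h\sin^2(\pi/q)$. Let $\DD_r$ be the analogue of $\DD$ for this Ising model.

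Conditioning on more information lowers the expected conditional variance, so $\E[\DD_r(F)]\le2\DD(F)$. Proposition~\ref{prop:ising} and Jensen's inequality give
\begin{equation}
\label{eq:signs}
\E[(F-f)^2]\le Cn\,\DD(F)^c.
\end{equation}

\emph{The moduli.} Every function $g$ of $r$ satisfies
\begin{equation}
\label{eq:compare}
\DD(g)\le\DD_\nu(g)\le p_0^{-2}\DD(g).
\end{equation}
The first inequality is again a comparison of conditionings. For the second, let $d$ be the difference between the largest and the smallest value of $g$ as $r_v$ alone varies. Then $\Var(g\mid r_{\VV\setminus v})\le d^2$, whereas $\Var(g\mid\X_{\VV\setminus v})\ge p_0^2d^2$ by~\eqref{eq:p0}.

We apply Proposition~\ref{prop:monotone} to the PMF $\nu$ in~\eqref{eq:nu}. In view of~\eqref{eq:rot}, let
\[
S(r)=-\frac1n\sum_v\langle\sin\theta_v\rangle=\frac1n\sum_v\big(r_v\langle\sigma_v\rangle\cos a-\rho_v\langle\tau_v\rangle\sin a\big).
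\]
Clearly $|S|\le1$ and $\E_\nu[S]=0$. Every summand is increasing by Proposition~\ref{prop:fold}. Since $\langle\sigma_v\rangle\ge\tanh h'$, raising $r_v$ raises the $v$-th summand by at least a constant. This is (i).

For (ii), use the symmetry $\x\mapsto-\x$, Proposition~\ref{prop:reflect}, and~\eqref{eq:compare}:
\[
|\E_\nu[gS]|=\frac12\Big|\E\Big[\big(g(\X)-g(-\X)\big)\frac1n\sum_v\sin\theta_v\Big]\Big|\le Cn\,\DD(g)^c\le Cn\,\DD_\nu(g)^c.
\]
We conclude that $\Var_\nu(f)\le Cn^3\DD_\nu(f)^c$. Finally,~\eqref{eq:compare} and~\eqref{eq:signs} give
\[
p_0^2\,\DD_\nu(f)\le\DD(f)\le2\DD(F)+2n\E[(F-f)^2]\le Cn^2\DD(F)^c.
\]
Both terms in~\eqref{eq:split} are thus at most $Cn^C\DD(F)^c$.
\end{proof}

\section{Estimating the Marginal Probabilities}
\label{sec:anneal}

We count real operations at unit cost. Rounding all transition probabilities to $O(\log(n/\varepsilon))$ bits does not affect the conclusions.

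\begin{proof}[Proof of Theorem~\ref{thm:alg}]
(a) Write the initial PMF as $KF\pi_{\mathrm p}$, with $0\le F\le1$. By reversibility, the PMF after $T$ steps is $K(P^TF)\pi_{\mathrm p}$. Its distance from $\pi_{\mathrm p}$ is at most $K\sqrt{\Var(P^TF)}$. Now use Theorem~\ref{thm:main} and~\eqref{eq:spectral}.

(b) Let $m=\lceil B\Delta n\rceil$. For $0\le j\le m$, let $\pi_j$ be the model with couplings $jJ_e/m$ and unchanged fields. All these models are admissible. Draw a sample from the product PMF $\pi_0$. Then, for $j=1,\dots,m$, run $T$ steps of the Gibbs sampler of $\pi_j$.

The function $R(\x)=\frac1m\sum_eJ_e\cos(\theta_k-\theta_\ell)$ satisfies $|R|\le1/2$, so $\pi_{j-1}\le\mathrm e\,\pi_j$. By (a), stage $j$ takes $\pi_{j-1}$ to within $Cn^CT^{-c}$ of $\pi_j$. A Markov kernel does not increase total variation distance, so the final error is at most $mCn^CT^{-c}$. A polynomial $T$ makes this smaller than $\varepsilon$.

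(c) Let $Z_j$ be the partition function of $\pi_j$. Then $Z_0$ is an explicit product, and $Z_j/Z_{j-1}=\E_{\pi_{j-1}}[\mathrm e^R]$. Since $|R|\le1/2$, part (b) and Hoeffding's inequality let us estimate each ratio in polynomial time, with relative error $\varepsilon/(4m)$ and failure probability $1/(8m)$. The product of $Z_0$ and these estimates is within a factor $1\pm\varepsilon$ of $Z$.

The primal marginals are estimated by empirical frequencies in the same way. For the dual ones, let $\psi_e$ be the factor of an edge and $\tilde\psi_e$ its transform. The mapping of \citet{Mo22} reads
\[
\pi_{\mathrm d,e}(\tilde y)=\frac{\tilde\psi_e(\tilde y)}q\sum_{y\in\calA}\mathrm e^{2\pi\mathrm iy\tilde y/q}\,\frac{\pi_{\mathrm p,e}(y)}{\psi_e(y)},\qquad\tilde y\in\calA,
\]
where $\pi_{\mathrm p,e}$ is the PMF of $X_k-X_\ell$. The same formula holds at the vertices. Its coefficients have modulus at most $\mathrm e^{2B}$, so errors grow by at most the constant factor $q\mathrm e^{2B}$.
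\end{proof}

\section{Extension to Quantized Thin-Membrane Models}
\label{sec:membrane}

The argument also applies to the Gaussian thin-membrane prior restricted to the levels $\{-L,\dots,L\}$, where $L\ge1$ is an integer:
\begin{equation}
\label{eq:membrane}
\pi_{\mathrm p}(\x)\propto\exp\Big(-\frac12\sum_eJ_e(x_k-x_\ell)^2-\frac12\sum_vH_vx_v^2\Big).
\end{equation}

\begin{proposition}
Under~\eqref{eq:adm}, the PMF~\eqref{eq:membrane} satisfies~\eqref{eq:main}, with constants that depend on $(L,\Delta,h,B)$. It can therefore be sampled, and its partition function and marginals can be estimated, in time $C(n/\varepsilon)^C$.
\end{proposition}

\begin{proof}
Write $x_v=Lr_v\sigma_v$ with $r_v\in\{0,1/L,\dots,1\}$. Then~\eqref{eq:joint} holds with couplings $L^2J_e$ and with $W$ a product of single-site factors. There is no $\tau$, we have $r_*=1/L$, and all single-site conditional probabilities exceed a constant $p_0$. Beyond these facts, the proof of Proposition~\ref{prop:reflect} used only~\eqref{eq:deriv} and the case $b_v\ge0$ of~\eqref{eq:ward}.

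For~\eqref{eq:deriv}, note that $-\frac d{dt}\E_t[f]=\frac12\sum_z\Cov_t(f,L^2r_z^2)$, and that $L^2r_z^2-\one\{r_z>0\}$ is increasing.

For~\eqref{eq:ward}, write the exponent in~\eqref{eq:membrane} as $-\frac12\x^{\mathsf T}\pmb A\x$, and first let $\x$ range over $\ZZ^{\VV}$. By Poisson summation, the periodic function $\alpha\mapsto\sum_\x\exp(-\frac12(\x-\alpha)^{\mathsf T}\pmb A(\x-\alpha))$ has nonnegative Fourier coefficients, so it is largest at $\alpha=0$. Completing the square gives $\E[\exp(b^{\mathsf T}\X)]\le\exp(\frac12b^{\mathsf T}\pmb A^{-1}b)$. Hence
\[
\E[(b^{\mathsf T}\X)^2]\le b^{\mathsf T}\pmb A^{-1}b\le\sum_vb_v^2/H_v.
\]
As in Proposition~\ref{prop:fold}, the law of $(|X_v|)$ is log-supermodular, and the conditional mean of $X_uX_v$ is increasing in it. Lowering the truncation level conditions on a decreasing event. By FKG, $\E[X_uX_v]$ therefore increases with $L$. So for $b_v\ge0$ the bound holds for every $L$, and in particular with $X_v/L$ in place of $\sin\theta_v$.

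Thus Proposition~\ref{prop:reflect} holds. The PMF~\eqref{eq:membrane} is itself log-supermodular, and Proposition~\ref{prop:monotone} applies to it with $S=\sum_vx_v/(nL)$. This proves~\eqref{eq:main}. The algorithms are those of Section~\ref{sec:anneal}, with $m=\lceil2L^2B\Delta n\rceil$ and $R=-\frac1{2m}\sum_eJ_e(x_k-x_\ell)^2$.
\end{proof}

\section{Conclusion}

We proved that the marginal probabilities and the partition function of a ferromagnetic clock model with even $q$ can be estimated in polynomial time, on graphs of bounded degree, at every fixed temperature and in every fixed positive field. The dual NFG was never sampled. Its nonnegativity supplied a covariance bound, which monotonicity and a reflection symmetry turned into a convergence rate for the primal Gibbs sampler.

The exponent of the running time depends on $(q,\Delta,h,B)$, and our bound on it diverges as $h\to0$. The results do not cover zero field or unbounded degrees, both of which are tractable for the Ising model. They also leave open the odd values $q\ge5$, for which Proposition~\ref{prop:map} holds but the folding of Section~\ref{sec:fold} is not available.

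\section*{Appendix A: Monotonicity and the Decision-Tree Inequality}

We do not claim that the law of $\zeta=(r,\omega)$ is log-supermodular. It is, however, monotone under any conditioning that reveals an edge only after both of its endpoints.

\begin{lemma}
\label{lem:mono}
Let $U\subseteq\VV$, and let $\mathcal F$ be a set of edges with both endpoints in $U$. The conditional law of $\zeta$ given $(r_U,\omega_{\mathcal F})$ is stochastically increasing in $(r_U,\omega_{\mathcal F})$, among values of positive probability.
\end{lemma}

\begin{proof}
Write $\omega_e=\one\{e\in\omega\}$. Sum~\eqref{eq:joint} over $\sigma$ and over the states of the edges outside $\mathcal F$. For $e\in\mathcal F$, the factors $\mathrm e^{-J_er_kr_\ell}$ and $w_e$ are fixed by the conditioning. The conditional PMF of $r_{\VV\setminus U}$ is therefore proportional to $W(r)Z'(r,\omega_{\mathcal F})$, where
\[
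Z'(r,\omega_{\mathcal F})=\lim_{\lambda\to\infty}\sum_\sigma\exp\Big(\sum_{e\notin\mathcal F}J_er_kr_\ell\sigma_k\sigma_\ell+\lambda\sum_{e\in\mathcal F}\omega_e(\sigma_k\sigma_\ell-1)\Big)>0.
\]
For finite $\lambda$, treat $(r,\omega_{\mathcal F})$ as a nonnegative real vector. As in Proposition~\ref{prop:fold}, all mixed second derivatives of the logarithm of the sum are nonnegative. So $WZ'$ is log-supermodular in $(r,\omega_{\mathcal F})$. By FKG, the law of $r_{\VV\setminus U}$ increases with the conditioning.

Given $r$ and $\omega_{\mathcal F}$, the remaining edges follow the random-cluster PMF with weights $w_e$ on the graph in which the open edges of $\mathcal F$ are contracted and the closed ones are deleted. This law increases with $(r,\omega_{\mathcal F})$. The two comparisons together prove the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osss}]
Given an order $v_1,\dots,v_n$ of the vertices, we generate $\zeta$ in $n$ rounds. In round $j$, draw $r_{v_j}$, and then, in a fixed order, the edges from $v_j$ to earlier vertices. Each coordinate is drawn by applying the quantile function of its conditional law to one entry of a block $\xi_j\in[0,1]^{\Delta+1}$. The quantile at $0$ is taken to be the least possible value.

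By Lemma~\ref{lem:mono} and induction, the output is an increasing function of the blocks, for each fixed order. Independent uniform blocks produce the law $\Prob$ of $\zeta$, and part (a) follows.

The output still has law $\Prob$ if each vertex is chosen on the basis of the past, provided that each block is uniform and independent of that past. Indeed, for any test function, its conditional mean given the coordinates drawn so far is then a martingale. For the same reason, continuing in this way from a partial configuration produces the corresponding conditional law.

For (b), let $\xi_j$ and $\xi'_j$ be independent uniform blocks. Generate $\zeta$ from the $\xi_j$ in the order chosen by the exploration. After the exploration stops, at time $T$, take the remaining vertices in a fixed order. Both $v_j$ and the event $\{j\le T\}$ are determined by $\xi_1,\dots,\xi_{j-1}$.

For $0\le j\le n$, generate $\zeta^j$ in this same order, using in round $i$ the block $\xi_i$ if $j<i\le T$ and the block $\xi'_i$ otherwise. Then $\zeta^0$ has law $\Prob$ and $g(\zeta^0)=g(\zeta)$. The configuration $\zeta^n$ has law $\Prob$ and is independent of $\zeta$. Also, $\zeta^{j-1}=\zeta^j$ if $j>T$.

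Let $\hat\zeta^j$ be generated like $\zeta^j$, but with the zero block in round $j$. It lies below both $\zeta^{j-1}$ and $\zeta^j$. Hence
\begin{equation}
\label{eq:hybrid}
\Cov(f,g)=\E\big[g(\zeta)\big(f(\zeta^0)-f(\zeta^n)\big)\big]\le\sum_{j=1}^n\E\big[\big(f(\zeta^{j-1})-f(\hat\zeta^j)\big)\one\{j\le T\}\big].
\end{equation}

Condition on $\xi_1,\dots,\xi_{j-1}$, with $j\le T$. This fixes $z=v_j$ and $U=\{v_1,\dots,v_{j-1}\}$. Write $\zeta_U$ for the moduli on $U$ together with the states of the edges inside $U$. Conditionally, $\zeta^{j-1}$ has law $\Prob$. The configuration $\hat\zeta^j$ is obtained by drawing $\zeta_U$ from its marginal, setting $r_z=0$ (which closes all edges at $z$), and drawing the rest conditionally. The conditional mean of $f(\zeta^{j-1})-f(\hat\zeta^j)$ is therefore
\[
\E\big[\E[f\mid\zeta_U]-\E[f\mid\zeta_U,r_z=0]\big]
=\E\left[\frac{\Cov(f,\one\{r_z>0\}\mid\zeta_U)}{\Prob(r_z=0\mid\zeta_U)}\right],
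\]
where $U$ and $z$ are held fixed and the expectations are under $\Prob$.

The numerator is nonnegative by Lemma~\ref{lem:mono}. The denominator is at least $p_0$, because $\zeta_U$ is a function of $\X_{\VV\setminus z}$ and independent randomness. By Lemma~\ref{lem:mono} and part (a), $\E[f\mid\zeta_U]$ and $\Prob(r_z>0\mid\zeta_U)$ have nonnegative covariance. The law of total covariance thus bounds the last display by $p_0^{-1}\Cov(f,\one\{r_z>0\})$. Substituting in~\eqref{eq:hybrid}, and using $\sum_j\Prob(v_j=z,\ j\le T)=\delta_z$, completes the proof.
\end{proof}

\end{document}
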